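\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{The Price of an Unknown Koopman Embedding: A Cubic Law for Offline
Data-Driven Design of Smooth Time-Invariant Controllers}
\author{Claude}
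\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate Koopman embedding can certify a controller that is designed
from input-output data without ever using the embedding. We determine what
this ignorance costs. Suppose the lifted linear model admits an output
feedback with closed-loop gain $\gamma$ at a prescribed decay rate. A designer
who knows the model tolerates every proportional residual below $1/\gamma$. We
prove that the best worst-case tolerance from $n$ offline samples is of order
$\gamma^{-3}\min\{1,\sqrt{(\log n)/m}\}$. This holds for plants with $m\ge2$
inputs and $m$ outputs, large $\gamma$, and $n$ above a polynomial threshold.
The positive result assumes a global residual bound and closed-loop experiments
that restart at the equilibrium. It yields a linear controller, does not depend
on the lifted dimension, and gives an ultimate bound proportional to the offset
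of the residual. The matching negative result covers all finite-dimensional
time-invariant controllers that are continuously differentiable near the
equilibrium, and the cube persists for arbitrarily large finite data sets. If
the test inputs are fixed in advance, the tolerance can be exponentially small
in $\gamma$.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

Willems' fundamental lemma \cite{willems} allows controllers for linear
time-invariant (LTI) systems to be built from recorded trajectories. It
underlies data-enabled predictive control \cite{coulson} and its stability
theory \cite{berberich}. Koopman lifting \cite{korda} offers a route to
nonlinear systems, and for exact linear embeddings the lemma remains valid
without knowledge of the lifting \cite{shang24}. Exact embeddings require very
special dynamics \cite{shang26,heeg}. Recent guarantees therefore allow a
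residual proportional to the state and input, and design the controller on an
identified model with a known error bound \cite{bold,strasser}.

Taghieh and Park \cite{taghieh} proposed a different use of approximate
embeddings. Their controller sees only raw input-output data, and the embedding
appears only in the proof. They ask how the stability margin of such a design
depends on the deviation from linearity. Their sufficient condition requires
the product of an excitation constant and an accumulated error to be small, and
their windows grow with the lifted dimension. This leaves open how large a
residual can be tolerated, and whether anything is lost by not knowing the
embedding.

We answer both questions up to absolute constants, for offline design of
finite-dimensional time-invariant controllers that are $C^1$ near the
equilibrium. Let $\epsilon$ be the proportional constant of the residual, and
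let $\gamma$ be a closed-loop gain achievable on the lifted model. With the
model in hand, the small-gain theorem permits $\epsilon<1/\gamma$. Our
contributions are the following. (i) If the residual bound is global and
experiments can restart at the equilibrium, polynomially many closed-loop
experiments yield a linear controller that tolerates
$\epsilon\le1/(800\sqrt m\,\gamma^3)$, where $m$ is the number of inputs. The
plant may be unstable, and the embedding may be nonminimal and of any
dimension. (ii) The exponent $3$ cannot be improved by any finite amount of
data. For $m\ge2$ inputs and $m$ outputs, we also find the optimal dependence on
$m$ and on the sample size, above a polynomial threshold. (iii) With inputs
fixed in advance, polynomially many samples may guarantee only a tolerance
exponentially small in $\gamma$.

The cube has a simple origin. A residual can be amplified by $\gamma$ on its way
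to the sensors, again by the controller, and once more on its way back to the
lifted state. A designer who knows the realization can keep these three
amplifications from lining up. Input-output data need not reveal where the first
and the third occur.

The closest quantitative work that we know is that of Chen, Ghai, Hazan and
Megretski \cite{chen}. For fully measured and fully actuated systems with $d$
states, their online controller tolerates proportional errors of order
$1/\sqrt d$, and probing along a net removes the factor $\sqrt d$ at exponential
cost. Earlier, Cusumano and Poolla \cite{cusumano} obtained robustness by an
inefficient online search. Zhang, Nakahira and Qu \cite{zhang} stabilize
partially observed linear plants with a sample size independent of the state
dimension, under a small-gain assumption on the stable part. In our problem the
residual is proportional to a state that is neither measured nor identifiable.

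Several tools are borrowed. Raising a discount factor gradually is due to
\cite{lamperski,perdomo}, and alternating closed-loop identification with
cautious redesign goes back at least to \cite{lee}. We use the projection and
winding-number descriptions of robust stability from
\cite{georgiou,vinnicombe}. Our convex redesign step is in the spirit of
\cite{karimi}. The negative results use omitted values of analytic functions, as
in \cite{tannenbaum,blondel}, and a hidden direction nearly orthogonal to all
data, as in \cite{lattimore}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the induced matrix
norm, and $\col(\cdot)$ for stacking. Signals start at time $0$, and transfer
matrices are power series in the delay $q$. For a signal $w$, let
\[
\norm{w}_{r,H}^2:=\sum_{k=0}^{H-1}r^{2k}|w_k|^2 .
\]
A transfer matrix that is analytic and bounded by $\gamma$ on $|q|\le r$ has
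gain at most $\gamma$ in this norm, for every $H$. The constants
$c_1,c_2,\dots$ and those in $O(\cdot)$ are absolute.

For subspaces $\calG,\calG'$ of equal dimension, $\gap(\calG,\calG')$ is the
norm of the difference of their orthogonal projectors. It equals the largest
distance from a unit vector of one to the other. For nonzero subspaces,
$\sep(\calG,\calK)$ is the smallest distance from a unit vector of one to the
other. It is symmetric, and
\begin{equation}\label{eq:sep}
\sep(\calG',\calK)\ge\sep(\calG,\calK)-\gap(\calG,\calG').
\end{equation}
If $P$ projects onto $\calG$ along a complement $\calK$, then \cite{szyld}
\begin{equation}\label{eq:oblique}
\norm{P}=\norm{I-P}=1/\sep(\calG,\calK).
\end{equation}

\section{Plant Model and Design Problem}

\subsection{Approximate Koopman Embeddings and Their Gain}

Consider the system
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k),
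\end{equation}
with $u_k\in\R^m$ and $y_k\in\R^p$. It has an equilibrium $x_s$ with
$f(x_s,0)=x_s$ and $h(x_s)=0$. Only $w_k:=\col(u_k,y_k)$ is measured.

\begin{definition}[Approximate Koopman Embedding]\label{def:emb}
The system \eqref{eq:plant} has an embedding with proportional error $\epsilon$
and offset $c_0$ if there are matrices $A,B,C$ and a map $\Phi$ into $\R^{n_z}$,
with $\Phi(x_s)=0$, such that $z_k:=\Phi(x_k)$ satisfies
\begin{gather}
z_{k+1}=Az_k+Bu_k+e_k,\qquad y_k=Cz_k+\eta_k,\label{eq:lift}\\
|\col(e_k,\eta_k)|\le\epsilon\,|\col(z_k,u_k)|+c_0\label{eq:res}
\end{gather}
along all trajectories.
\end{definition}

This is the notion of \cite{taghieh}, taken globally and without feedthrough.
Its three proportional constants are merged into one, for which their sum is a
valid choice. No regularity of $f$, $h$ or $\Phi$ is assumed.

Fix a time scale $\tau\ge4$ and put $\rho:=1-1/\tau$.

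\begin{definition}[Gain of an Embedding]\label{def:gain}
The embedding has gain $\gamma\ge1$ if there is a real, rational, causal $K$
with the following property. For \eqref{eq:lift} under $u=Ky+v$, the transfer
matrix from $(v,e,\eta)$ to $(z,u,y)$ is analytic and bounded by $\gamma$ on
$|q|<\rho^{-2}$. The class $\calP(\epsilon,c_0,\gamma,\tau)$ consists of all
plants with $m$ inputs and $p$ outputs that have such an embedding, of any
dimension $n_z$.
\end{definition}

Every stabilizable and detectable triple $(A,B,C)$ has finite gain for large
$\tau$. By the small-gain theorem, $K$ itself stabilizes the lifted state of the
nonlinear plant whenever
\begin{equation}\label{eq:oracle}
\epsilon<1/\gamma ,
\end{equation}
up to an ultimate bound proportional to $c_0$. This is our benchmark, since a
suitable $K$ can be computed from $(A,B,C)$.

\subsection{Offline Design Methods}

\begin{definition}[Offline Method]\label{def:method}
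An offline method is given $m,p,\gamma,\tau,\epsilon,c_0$, but not $\Phi$,
$n_z$, $A$, $B$, $C$ or $K$. It runs finitely many experiments, each starting at
$x_s$, and records at most $n$ samples $w_k$ in total. Each input may depend on
all earlier observations and on random choices. It then returns a
finite-dimensional controller
\[
\xi_{k+1}=f_c(\xi_k,y_k),\qquad u_k=h_c(\xi_k,y_k),
\]
where $f_c,h_c$ vanish at the origin and are $C^1$ near it. For $c_0=0$, the
method \emph{succeeds} on a plant if, for some $M$ and $\lambda<1$, the closed
loop satisfies $|(z_k,\xi_k)|\le M\lambda^k|(z_0,\xi_0)|$ whenever
$|(z_0,\xi_0)|$ is small enough.
\end{definition}

The definition includes one-step receding-horizon schemes with quadratic
regularization whose inequality constraints are inactive near the equilibrium.
It excludes time-varying controllers, such as multi-step schemes, and
controllers that keep switching or adapting online.

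\section{Input-Output Analysis of Approximate Koopman Embeddings}

\subsection{Elimination of the Lifted State}

Let $G(q):=qC(I-qA)^{-1}B$ and
\[
\Pi:=\begin{bmatrix}I\\G\end{bmatrix}(I-KG)^{-1}
\begin{bmatrix}I&-K\end{bmatrix}.
\]
Then $\Pi^2=\Pi$, and $\Pi w$ is a trajectory of $G$ for every signal $w$. This
projection is used only in the analysis.

\begin{lemma}[Koopman Error as Relative Input-Output Error]\label{lem:bridge}
Let the plant lie in $\calP(\epsilon,c_0,\gamma,\tau)$ with
$\epsilon\gamma\le1/2$. Then $\Pi$ is analytic and bounded by $2\gamma$ on
$|q|<\rho^{-2}$. For every trajectory, every $0<r\le\rho^{-1}$ and every $H$,
\begin{align}
\norm{w-\Pi w}_{r,H}&\le4\gamma^2\epsilon\norm{w}_{r,H}+2\gamma E,
\label{eq:bridge}\\
\norm{z}_{r,H}&\le3\gamma\norm{w}_{r,H}+2\gamma E,\label{eq:state}
\end{align}
where $E:=|z_0|+c_0\norm{1}_{r,H}$.
\end{lemma}

\begin{proof}
Drive the loop of Definition~\ref{def:gain} from rest with
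$(v,e,\eta)=(u,0,-y)$, and call the resulting state $z'$. The resulting
input-output pair is $\Pi w-\col(0,y)$. This holds for arbitrary $w$, so
$\norm{\Pi(q)}\le\gamma+1$ and $\norm{z'}_{r,H}\le\gamma\norm{w}_{r,H}$.

The pair $(z',\Pi w)$ is also the response from rest to $(u-Ky,0,0)$. The true
trajectory is the response from $z_0$ to $(u-Ky,e,\eta)$. Hence
$D:=(z-z',w-\Pi w)$ is the response from $z_0$ to $(0,e,\eta)$. The transfer
matrix from $z_0$ is that from $e$ divided by $q$, and is bounded by $\gamma$ by
the Schwarz lemma. Omitting subscripts, \eqref{eq:res} gives
\[
\norm{D}\le\gamma\epsilon\big(\norm{D}+(\gamma+1)\norm{w}\big)+\gamma E .
\]
Thus $\norm{D}\le4\gamma^2\epsilon\norm{w}+2\gamma E$, which implies both claims.
\end{proof}

\subsection{A Slowly Varying Family of Subspaces}

Define
\begin{gather*}
b:=\frac1{2\gamma},\qquad J:=\lceil100\,b^{-2}\log\tau\rceil,\\
\tau_j:=\tau^{j/J},\qquad r_j:=\rho^{-2}(1-1/\tau_j),\qquad 0\le j\le J .
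\end{gather*}
The radii increase from $r_0=0$ to $r_J=\rho^{-1}$. On weighted signals
$r_j^kw_k$, the projection $\Pi$ acts as $\Pi_j(q):=\Pi(r_jq)$. Let
$\calG_j(q):=\ran\Pi_j(q)\subset\Cx^{m+p}$. These subspaces have dimension $m$,
because the rank of a continuous projection is constant. Moreover,
$\calG_j(0)=\calG_0(q)=\Cx^m\times\{0\}$.

By Cauchy's estimate, the derivative of $\Pi(\rho^{-2}q)$ has norm at most
$1/(b(1-|q|))$ in the unit disc. Integration gives, for $|q|,|q'|\le1$,
\begin{align}
\norm{\Pi_j(q)-\Pi_{j-1}(q)}&\le\frac{\log\tau}{bJ}\le0.01b,\label{eq:step}\\
\norm{\Pi_j(q)-\Pi_j(q')}&\le\frac{\tau_j}{b}|q-q'|.\label{eq:lip}
\end{align}
The same bounds hold for the gaps between the corresponding ranges.

\begin{definition}[Margin at Stage $j$]
A real $m\times(m+p)$ polynomial matrix $S$ has margin $\beta>0$ at stage $j$ if
$\sep(\calG_j(q),\ker S(q))\ge\beta$ for all $|q|\le1$.
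\end{definition}

Such an $S$ maps $\calG_j(q)$ bijectively onto $\Cx^m$. In particular, the first
$m$ columns of $S(0)$ form an invertible matrix, so an equation $Sw=v$
determines $u_k$ causally. Let $T_S(q)$ be the right inverse of $S(q)$ with
range $\calG_j(q)$. Locally $T_S=V(SV)^{-1}$ for an analytic basis $V$ of
$\calG_j$, so $T_S$ is analytic on the closed disc. By \eqref{eq:oblique}, the
matrix $Q_S:=I-T_SS$ satisfies
\begin{equation}\label{eq:Q}
\norm{Q_S(q)}\le1/\beta,\qquad Q_S\Pi_j=0 .
\end{equation}

The next lemma controls the effect of finite experiment length. For $|q_0|=1$,
put $\varphi_k:=q_0^{-k}/\sqrt H$ and
\[
\langle w\rangle:=\sum_{k<H}\bar\varphi_kw_k .
\]
Note that $|\langle w\rangle|\le\norm{w}_{1,H}$.

\begin{lemma}[Finite Sinusoids]\label{lem:sin}
Let $t:=b^{-1}\sqrt{2\tau_j/H}$. For every vector $c$ and every signal $w$,
\begin{align*}
\norm{\Pi_j(\varphi c)-\varphi\,\Pi_j(q_0)c}_{1,H}&\le t|c|,\\
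|\langle\Pi_jw\rangle-\Pi_j(q_0)\langle w\rangle|&\le t\norm{w}_{1,H}.
\end{align*}
\end{lemma}

\begin{proof}
Write $\Pi_j=\sum_iF_iq^i$ and $R_k:=\sum_{i\le k}F_iq_0^i-\Pi_j(q_0)$. The first
error is the signal $\varphi_kR_kc$. The second is
$\sum_{k<H}\bar\varphi_kR_{H-1-k}w_k$. The generating function of $(R_k)$ is
$(\Pi_j(q_0q)-\Pi_j(q_0))/(1-q)$. At $q=e^{\mathrm i\omega}$ with
$|\omega|\le\pi$, its norm is at most $b^{-1}\min\{\tau_j,\pi/|\omega|\}$, by
\eqref{eq:lip} and $\norm{\Pi_j}\le1/b$. Parseval's identity bounds both
$\sum_k|R_kc|^2$ and $\sum_k|R_k^*c|^2$ by $2\tau_jb^{-2}|c|^2$. The first claim
is immediate, and the second follows by the Cauchy--Schwarz inequality.
\end{proof}

\section{Stability of Data-Driven Control Under Approximate Koopman Embeddings}

\subsection{Data-Driven Design}\label{sec:design}

Fix a finite set $\calA\subset\Cx^m$ of unit vectors and $\chi\in(0,1]$ such that
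\begin{equation}\label{eq:net}
\max_{a\in\calA}|c^*a|\ge\chi|c|\qquad\text{for all }c\in\Cx^m .
\end{equation}
The standard basis gives $\chi=m^{-1/2}$. Put $\delta:=\chi b/100$ and
\begin{gather*}
N_j:=\lceil100\pi\tau_j/b^2\rceil,\qquad
H_j:=\lceil200\tau_j/(b\delta)^2\rceil,\\
\ell_j:=\lceil\tau_j\log(100\tau_j/b^2)\rceil .
\end{gather*}
Choose amplitudes $\Omega_j>0$ with
$\Omega_j\ge30\gamma c_0\norm{1}_{r_j,H_j}/\delta$.

The method maintains a polynomial matrix $S_j$ and a \emph{library} $U_j$. The
library is a piecewise constant function on the unit circle, whose values are
$(m+p)\times m$ matrices with orthonormal columns. It starts from
$S_0=[\,I\ \ 0\,]$ and $U_0=\col(I,0)$. Stage $j=1,\dots,J$ has three steps, in
which $S:=S_{j-1}$.

\emph{Step 1 (experiments).} Let $q_0$ range over the $N_j$-th roots of unity.
Put $U:=U_{j-1}(q_0)$ and define $\varphi$ with $H=H_j$. For each $a\in\calA$,
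run two experiments of length $H_j$ under the feedback
\begin{equation}\label{eq:track}
S(\tilde w-w^{\rm ref})=0,\qquad \tilde w_k:=r_j^kw_k/\Omega_j .
\end{equation}
The references are the real and the imaginary part of $\varphi Ua$. Combine the
two records $\tilde w$ into one complex signal $w^a$.

\emph{Step 2 (library).} For each $q_0$, find $V$ with $U^*V=I$ and
\begin{equation}\label{eq:fit}
|\langle w^a\rangle-VU^*\langle w^a\rangle|\le1.5\,\delta
\qquad\text{for all }a\in\calA .
\end{equation}
On the arc of points nearest to $q_0$, let $U_j$ be an orthonormal basis of
$\ran V$.

\emph{Step 3 (controller).} Find a real polynomial $S_j$ of degree at most
$\deg S+\ell_j$ such that $M:=U_j(SU_j)^{-1}S_j$ satisfies
\begin{equation}\label{eq:synth}
\norm{M}\le1.2/b,\qquad\norm{MU_j-U_j}\le0.2
\end{equation}
on the unit circle.

The returned controller is $S_J(\rho q)\,w=0$. Its state is a window of past
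inputs and outputs. Steps 2 and 3 are convex feasibility problems. By Schur
complements, \eqref{eq:synth} consists of linear matrix inequalities in
trigonometric polynomials on arcs, which have finite semidefinite
representations \cite{iwasaki}.

\subsection{From Raw Data to a Stabilizing Controller}

We prove the following statement by induction on $j$.

\smallskip
\noindent$(\mathrm I_j)$\quad $S_j$ has margin $0.6b$ at stage $j$, and
$\gap(\ran U_j(q),\calG_j(q))\le0.05b$ for $|q|=1$.
\smallskip

Statement $(\mathrm I_0)$ is immediate. If $(\mathrm I_{j-1})$ holds, then
\eqref{eq:sep} and \eqref{eq:step} show that $S=S_{j-1}$ has margin $b/2$ at
stage $j$, and that
\begin{equation}\label{eq:old}
\gap(\ran U_{j-1}(q),\calG_j(q))\le0.06b .
\end{equation}
The two lemmas below restore the lost accuracy and the lost margin.

\begin{lemma}[Library Update]\label{lem:lib}
Let the plant lie in $\calP(\epsilon,c_0,\gamma,\tau)$ with
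$4\gamma^2\epsilon\le\delta$, and assume $(\mathrm I_{j-1})$. Then Step 2 is
feasible, and every solution gives
$\gap(\ran U_j(q),\calG_j(q))\le0.05b$ for $|q|=1$.
\end{lemma}

\begin{proof}
Fix $q_0$, write $\calG:=\calG_j(q_0)$, and let $P$ be its orthogonal projector.
All signal norms are $\norm{\cdot}_{1,H_j}$. The choice of $H_j$ gives
$t\le\delta/10$ in Lemma~\ref{lem:sin}.

Put $d^a:=(I-\Pi_j)w^a$. Applying \eqref{eq:bridge} to both real experiments and
using the choice of $\Omega_j$, we get
\begin{equation}\label{eq:d}
\norm{d^a}\le\delta(\norm{w^a}+0.1).
\end{equation}
By \eqref{eq:track} and \eqref{eq:Q},
\begin{equation}\label{eq:split}
w^a=\varphi Ua-Q_S(\varphi Ua)+Q_Sd^a .
\end{equation}
For $c\in\Cx^m$, Lemma~\ref{lem:sin} and \eqref{eq:old} place $\varphi Uc$
within $(t+0.06b)|c|$ of $\Pi_j(\varphi PUc)$, which $Q_S$ annihilates. Hence
\begin{equation}\label{eq:lin}
\norm{Q_S(\varphi Uc)}\le0.122|c| .
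\end{equation}
Since $2\delta/b=\chi/50$, relations \eqref{eq:d}--\eqref{eq:lin} yield
$\norm{w^a}\le1.2$ and $\norm{d^a}\le1.3\delta$.

We draw two conclusions. First, Lemma~\ref{lem:sin} gives
\begin{equation}\label{eq:near}
\dist(\langle w^a\rangle,\calG)\le|\langle d^a\rangle|+t\norm{w^a}
\le1.42\,\delta .
\end{equation}
Second, \eqref{eq:split} gives $\langle w^a\rangle=Wa+n_a$. Here the matrix $W$
does not depend on $a$, $\norm{W-U}\le0.122$, and $|n_a|\le0.026\chi$. By
\eqref{eq:net}, every unit vector $c$ therefore satisfies
\begin{equation}\label{eq:rich}
\max_{a\in\calA}|c^*U^*\langle w^a\rangle|
\ge\chi|W^*Uc|-0.026\chi\ge0.85\chi .
\end{equation}

By \eqref{eq:sep}, \eqref{eq:old} and $b\le1/2$, we have
$\sep(\calG,\ker U^*)\ge0.97$. Let $V^\circ$ have range $\calG$ and satisfy
$U^*V^\circ=I$. Then $V^\circ U^*$ projects onto $\calG$ along $\ker U^*$. By
\eqref{eq:oblique} and \eqref{eq:near}, $V^\circ$ satisfies \eqref{eq:fit}.

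Any solution $V$ thus obeys $|(V-V^\circ)U^*\langle w^a\rangle|\le3\delta$ for
all $a$. Apply \eqref{eq:rich} with $c$ a leading right singular vector of
$V-V^\circ$. This gives $\norm{V-V^\circ}\le3\delta/(0.85\chi)\le0.04b$. Since
$|Vc|\ge|c|$ for all $c$, it follows that $\gap(\ran V,\calG)\le0.04b$. By
\eqref{eq:lip}, moving along the arc adds at most $\pi\tau_j/(bN_j)\le0.01b$.
\end{proof}

\begin{lemma}[Controller Update]\label{lem:ctrl}
Under the assumptions of Lemma~\ref{lem:lib}, Step 3 is feasible, and every
solution $S_j$ has margin $0.6b$ at stage $j$.
\end{lemma}

\begin{proof}
We first work pointwise on the unit circle. By \eqref{eq:sep},
$\sep(\ran U_j,\ker S)\ge0.45b$. So the projection
$\hat\Pi:=U_j(SU_j)^{-1}S$ is well defined, and
\begin{equation}\label{eq:hat}
\norm{\hat\Pi}\le\frac1{0.45b},\qquad
|\hat\Pi g-g|\le\frac{|g|}9\quad(g\in\calG_j).
\end{equation}

\emph{Feasibility.} Let $X$ be the Taylor polynomial of $\Pi_j$ of degree
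$\ell_j$. Cauchy's estimates give
$\norm{X-\Pi_j}\le b^{-1}\tau_je^{-\ell_j/\tau_j}\le0.01b$. The candidate
$S_j=SX$ has $M=\hat\Pi X$, which is within $0.023$ of $\hat\Pi\Pi_j$. By
\eqref{eq:hat}, $\norm{\hat\Pi\Pi_j}\le10/(9b)$. For a unit vector
$\hat g\in\ran U_j$, we have $|\Pi_j\hat g-\hat g|\le0.05$, because
$\norm{I-\Pi_j}\le1/b$. Therefore
\[
|\hat\Pi\Pi_j\hat g-\hat g|\le0.05+1.05/9<0.17 ,
\]
and both inequalities in \eqref{eq:synth} hold.

\emph{Margin on the circle.} Let $S_j$ be any solution. For a unit vector
$\hat g\in\ran U_j$ and any $g'\in\ker S_j$,
\[
(1.2/b)|\hat g-g'|\ge|M\hat g|\ge0.8 .
\]
Hence $\sep(\calG_j,\ker S_j)\ge2b/3-0.05b\ge0.6b$.

\emph{Extension to the disc.} Let $g\in\calG_j$ be a unit vector. Splitting it
orthogonally with respect to $\ran U_j$ gives
\[
|Mg-g|\le0.2+(1.2/b+1)\,0.05b<1 .
\]
Together with \eqref{eq:hat}, this shows that $((1-s)\hat\Pi+sM)g\ne0$ for
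$s\in[0,1]$. Thus the analytic functions
\[
\det\big(((1-s)S+sS_j)\,T_S\big)
\]
have no zero on the circle. For $s=0$ the function is identically $1$. By the
argument principle, $\det(S_jT_S)$ has no zero in the disc. So
$T_S(S_jT_S)^{-1}S_j$, which projects onto $\calG_j$ along $\ker S_j$, is
analytic on the closed disc. Its norm is at most $1/(0.6b)$ on the circle, and
hence inside. The claim follows from \eqref{eq:oblique}.
\end{proof}

\begin{theorem}[Stabilization Without Knowledge of the Embedding]\label{thm:up}
Let $\gamma\ge1$ and $\tau\ge4$, let $\calA$ satisfy \eqref{eq:net}, and suppose
that
\begin{equation}\label{eq:tol}
\epsilon\le\frac{\chi}{800\,\gamma^3}.
\end{equation}
On every plant in $\calP(\epsilon,c_0,\gamma,\tau)$, the deterministic method of
Section~\ref{sec:design} uses $O(|\calA|\chi^{-2}\gamma^8\tau^2)$ samples and
returns a linear time-invariant controller. With zero initial controller state,
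the closed loop satisfies
\begin{equation}\label{eq:pes}
|z_k|\le23\gamma^3\big(\rho^k|z_0|+\sqrt\tau\,c_0\big)
\end{equation}
for every $x_0$ and all $k\ge0$. A nonzero initial controller state adds a
multiple of $\rho^k|\xi_0|$. For $c_0=0$, the method succeeds in the sense of
Definition~\ref{def:method}.
\end{theorem}

\begin{proof}
Condition \eqref{eq:tol} is equivalent to $4\gamma^2\epsilon\le\delta$. So
Lemmas~\ref{lem:lib} and~\ref{lem:ctrl} give $(\mathrm I_J)$.

Put $S:=S_J$. In closed loop, $\tilde w_k:=\rho^{-k}w_k$ satisfies
$S\tilde w=0$. Hence $\tilde w=Q_S(I-\Pi_J)\tilde w$. With $r=\rho^{-1}$,
inequalities \eqref{eq:bridge} and \eqref{eq:Q} give
\[
(0.6b-\delta)\norm{w}_{r,H}\le2\gamma E .
\]
Thus $\norm{w}_{r,H}\le7\gamma^2E$, and $\norm{z}_{r,H}\le23\gamma^3E$ by
\eqref{eq:state}. Taking $H=k+1$ and using $\sum_i\rho^{2i}\le\tau$ proves
\eqref{eq:pes}.

For a nonzero controller state, $S\tilde w=v$, where $v$ has finite support and
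is linear in $\xi_0$. This adds the term $T_Sv$ to $\tilde w$. The controller
state consists of past values of $w$, so it decays with $w$.

The number of samples is $2|\calA|\sum_jN_jH_j$. We have
$N_jH_j=O(\chi^{-2}b^{-6}\tau_j^2)$, and the geometric sum $\sum_j\tau_j^2$ is
$O(b^{-2}\tau^2)$.
\end{proof}

With the standard basis as $\calA$, the tolerance is
$1/(800\sqrt m\,\gamma^3)$ and the sample size is $O(m^2\gamma^8\tau^2)$. For
given $\gamma$ and $\tau$, neither depends on $n_z$, on $p$, or on the dimension
of $x$.

\begin{remark}[The Ultimate Bound]
The proportional error corrupts all offline data, yet it does not enter the
ultimate bound in \eqref{eq:pes}. An offset-only bound was proposed in
\cite{taghieh} for a predictive scheme. Theorem~\ref{thm:up} establishes one for
a different controller, and its proof uses no result of that paper. If
$|x-x_s|$ is bounded by a multiple of $|\Phi(x)|$, then \eqref{eq:pes} also
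bounds the physical state.
\end{remark}

\begin{remark}[Scope]
The proof uses only \eqref{eq:lift} and \eqref{eq:res}, so bounded process and
measurement noise may be included in $c_0$. If $c_0=0$, the amplitudes
$\Omega_j$ may be arbitrarily small. If $c_0>0$, the weighted references may
exceed $c_0$ by a factor exponential in a power of $\gamma$, which is why
\eqref{eq:res} is assumed globally. Input constraints are not treated. The
seven-dimensional generator lifting of \cite{taghieh} is not covered, because it
has undetectable modes at $1$ and hence no finite gain.
\end{remark}

\section{Matching Limits on the Tolerable Error}

The factor $\gamma^2$ between \eqref{eq:oracle} and \eqref{eq:tol} arises in
Lemma~\ref{lem:bridge}. No other offline method can avoid it.

\begin{theorem}[The Cube Is Necessary]\label{thm:low}
There is a constant $c_1$ such that the following hold for $\gamma\ge c_1$.

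(a) Let $m=p\ge2$, $\tau\ge4$, $n\ge2$ and
\[
\epsilon\ge\frac{c_1}{\gamma^3}\min\Big\{1,\sqrt{\frac{\log n}{m}}\Big\}.
\]
Every offline method with $n$ samples fails with probability greater than $1/10$
on some plant in $\calP(\epsilon,0,\gamma,\tau)$.

(b) Let $m=p=1$, $\tau\ge\gamma$ and $\epsilon\ge c_1/\gamma^3$. Every
deterministic offline method fails on some plant in
$\calP(\epsilon,0,\gamma,\tau)$, whatever its sample size.

In both cases the plant can be taken $C^\infty$, with $\Phi$ the identity.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

Let $\epsilon^\star(n)$ be the supremum of those $\epsilon$ for which some
offline method with $n$ samples succeeds, with probability at least $9/10$, on
each plant in $\calP(\epsilon,0,\gamma,\tau)$.

\begin{corollary}[Cubic Law]\label{cor:law}
There are constants $c_2,c_3>0$ such that, for $m=p\ge2$, $\gamma\ge c_1$,
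$\tau\ge4$ and $n\ge c_2(m\tau\gamma^4)^4$,
\[
c_3\le\frac{\gamma^3\,\epsilon^\star(n)}{\min\{1,\sqrt{(\log n)/m}\}}\le c_1 .
\]
\end{corollary}

\begin{proof}
The right inequality is Theorem~\ref{thm:low}(a). For the left one, put
$k:=\min\{m,\lfloor\log n/(2\log25)\rfloor\}$. Split the coordinates of $\Cx^m$
into $\lceil m/k\rceil$ blocks of size at most $k$. The unit sphere of each
block has a $1/2$-net with at most $25^k$ points. Let $\calA$ be the union of
these nets.

Every vector $c$ has a block of norm at least $|c|/\sqrt{\lceil m/k\rceil}$. So
\eqref{eq:net} holds with $\chi=\sqrt{k/(8m)}$. Since $|\calA|\le m\sqrt n$,
Theorem~\ref{thm:up} needs $O(m^2\gamma^8\tau^2\sqrt n)$ samples. This is at
most $n$ if $c_2$ is large enough.
\end{proof}

The experiments of Section~\ref{sec:design} use feedback. Methods based on the
fundamental lemma commonly use a persistently exciting input chosen beforehand.
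For unstable plants, the tolerance can then be far smaller.

\begin{theorem}[Inputs Fixed in Advance]\label{thm:open}
There is a constant $c_4$ with the following property. Let $m=p=2$,
$\tau\ge\gamma\ge c_4$ and $\epsilon\ge8\sqrt n\,2^{-\gamma/c_4}$. Every
deterministic offline method whose $n$ inputs are fixed in advance fails on some
$C^\infty$ plant in $\calP(\epsilon,0,\gamma,\tau)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:open}.
\end{proof}

\section{Conclusion}

The existence of an approximate Koopman embedding with finite gain and small
residual is enough to stabilize a plant from raw data, with no dependence on the
lifted dimension. Not knowing the embedding nevertheless has a definite cost.
For offline design of time-invariant controllers that are $C^1$ near the
equilibrium, the worst-case tolerance is of order $\gamma^{-3}$, whereas the
known model permits $\gamma^{-1}$. More data remove the dependence on the number
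of inputs, but they do not change the exponent. We have not determined the
exponent for time-varying or efficiently adapting controllers, nor whether a
constrained predictive scheme can attain the cubic tolerance.

\appendices

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

A fixed point of a $C^1$ map can be locally exponentially stable only if its
Jacobian is Schur stable. It therefore suffices to destabilize the linearized
closed loop.

\noindent\textbf{Part (a): The Plants.}
By Montel's theorem, the analytic functions $L$ on the unit disc that omit the
values $\pm1$ form a normal family. Hence there is an absolute constant $c_M>0$
such that $|L'(1/2)|\le c_M$ for all such $L$ with $L(0)=0$.

Put $\theta:=\gamma/22$ and $\kappa_0:=8c_M/\theta^3$. For large $\gamma$, we
have $\theta\ge3$ and $\kappa_0\theta\le1$. Let $\bar m:=\lfloor m/2\rfloor$.
Split $u$ and $y$ into blocks $u^1,u^2,y^1,y^2\in\R^{\bar m}$, leaving one input
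and one output idle if $m$ is odd. Set
\[
\alpha:=\min\{1,\sqrt{2\log(160n)/\bar m}\}.
\]
Given a unit vector $\nu\in\R^{\bar m}$ and $R>1$, choose a smooth function
$\sigma:\R^{\bar m}\to[0,1]$ that equals $1$ on
\[
Z:=\{\zeta:\ R^{-1}\le|\zeta|\le R,\ |\nu^\top\zeta|\le\alpha|\zeta|\}
\]
and has compact support in $\{|\nu^\top\zeta|<2\alpha|\zeta|\}$. In particular,
$\sigma$ vanishes near $0$. For $i,j\in\{1,2\}$ and $|\kappa|\le\kappa_0$,
consider the plant with state $z=(x,\zeta,\psi)\in\R^{3\bar m}$ given by
\begin{equation}\label{eq:ex}
\begin{aligned}
x^+&=2x+u^1+u^2, & y^j&=x/\theta+\theta\psi,\\
\zeta^+&=\theta u^i, & y^{3-j}&=x/\theta,\\
\psi^+&=\kappa(1-\sigma(\zeta))\,\nu\nu^\top\zeta .
\end{aligned}
\end{equation}
We use nine plants: the eight with $\kappa=\pm\kappa_0$, and one with
$\kappa=0$.

\noindent\textbf{Membership in the Class.}
Take the linear model obtained by setting $\sigma=0$. The residual is at most
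$2\alpha\kappa_0|z|$, which is at most $\epsilon|z|$ if $c_1$ is large.

Let $K$ be the static feedback $u^i=0$, $u^{3-i}=-2\theta y^{3-j}$. In the loop
of Definition~\ref{def:gain}, it gives
$x^+=v^1+v^2-2\theta\eta^{3-j}+e^x$, where $e^x$ is the first block of $e$. Note
that $\rho^{-2}\le2$. For $|q|\le2$ and $|(v,e,\eta)|\le1$, the responses satisfy
\begin{gather*}
|x|\le6\theta,\qquad|\zeta|\le3\theta,\qquad|\psi|\le8,\\
|u|\le15\theta,\qquad|y|\le13\theta .
\end{gather*}
The gain is thus at most $22\theta=\gamma$.

\noindent\textbf{The Data Coincide.}
Run the method on the plant with $\kappa=0$. This produces at most $2n$ vectors
$\theta u^1_k,\theta u^2_k$. Choose $R$ so that, with probability at least
$39/40$, all the nonzero ones have norm in $[R^{-1},R]$.

Draw $\nu$ uniformly and independently. For a fixed unit vector $c$, the event
$|\nu^\top c|>\alpha$ has probability at most $2e^{-\bar m\alpha^2/2}$
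\cite{ball}, and it is impossible if $\alpha=1$. By a union bound, all the
vectors lie in $Z\cup\{0\}$ with probability at least $19/20$. On this event,
$\psi$ remains zero in each of the nine plants. All nine then produce the same
data and receive the same controller.

\noindent\textbf{One of the Nine Loops Fails.}
Linearize that controller. If it does not stabilize the plant with $\kappa=0$,
we are done. Otherwise, add a disturbance to the output of this stable loop. Let
$T_{ij}$ be the transfer matrix from the disturbance on $y^j$ to $u^i$. Let $X$
be the transfer vector to $x$ from a scalar disturbance that enters both outputs
along $\nu$. All are analytic on the closed unit disc.

For the scalar disturbance $2^k$, one solution has $x_k=-\theta2^k\nu$, with zero
measured output, input and controller state. Since $2$ is not a closed-loop
eigenvalue, it follows that $X(1/2)=-\theta\nu$. Put
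$L_{ij}:=q^2\nu^\top T_{ij}\nu$. The equation for $x$ in \eqref{eq:ex} gives
\[
\sum_{i,j}L_{ij}(q)=q(1-2q)\,\nu^\top X(q).
\]
The derivative of the right side at $1/2$ is $\theta$. So
$|L_{ij}'(1/2)|\ge\theta/4$ for some pair $(i,j)$.

The function $\kappa_0\theta^2L_{ij}$ vanishes at $0$, and its derivative at
$1/2$ has modulus at least $2c_M$. It cannot omit both $1$ and $-1$. Hence
$\kappa\theta^2L_{ij}(q_0)=1$ for some $\kappa=\pm\kappa_0$ and some
$0<|q_0|<1$.

The linearization of \eqref{eq:ex} adds the disturbance
$\kappa\theta^2q^2\nu\nu^\top u^i$ to $y^j$. The disturbance $q_0^{-k}\nu$
therefore reproduces itself, and $1/q_0$ is an unstable closed-loop eigenvalue.

Averaged over $\nu$, the nine failure probabilities sum to at least $19/20$. So
for some $\nu$, one of the plants has failure probability at least
$19/180>1/10$.

\noindent\textbf{Part (b): The Plants.}
Here a frequency replaces the choice of channels. Let $\theta\ge4$ be a
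sufficiently small absolute multiple of $\gamma$, and put
$\lambda:=1-1/\theta$. For $\mu,\kappa\in\Cx$ with $|\mu|=\lambda$, consider
\begin{align*}
x^+&=2x+u,\qquad \zeta^+=\mu\zeta+u,\\
\psi^+&=\mu\psi+\kappa(1-\sigma(\zeta))\zeta,\qquad y=x/\theta+\re\psi .
\end{align*}
The states are $x\in\R$ and $\zeta,\psi\in\Cx\cong\R^2$. The function $\sigma$
is smooth, takes values in $[0,1]$, and vanishes near $0$. Take the linear model
with $\kappa=0$. The residual is at most $|\kappa||z|$, and
$G=q/(\theta(1-2q))$.

To bound the gain, put $P:=(1-\mu q)(1-\bar\mu q)$ and
\[
T^\circ:=-2\theta(1-2q)\frac{P^2}{P(1/2)^2},\qquad
K:=\frac{T^\circ}{1+GT^\circ}.
\]
With $d:=\eta+\re\psi+G(v+e^x)$, the closed loop satisfies
\begin{align*}
u&=v+T^\circ d,\qquad y=(1+GT^\circ)d,\\
x&=\theta G(1+GT^\circ)(v+e^x)+\theta GT^\circ(\eta+\re\psi).
\end{align*}
We have $P(1/2)\ge1/4$, and $1+GT^\circ$ vanishes at $1/2$. So $GT^\circ$,
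$\theta G(1+GT^\circ)$ and $T^\circ/\theta$ are polynomials with $O(1)$
coefficients.

Each of the two oscillators contributes a factor $1/(1-\mu q)$ or
$1/(1-\bar\mu q)$. Since $\tau\ge\gamma\ge8\theta$, these factors are at most
$2\theta$ in modulus on $|q|<\rho^{-2}$. In the terms that contain $T^\circ$,
they are cancelled by $P^2$. Every other term contains at most one such factor.
The gain is therefore $O(\theta)$, and so at most $\gamma$.

\noindent\textbf{Choice of the Frequency.}
Run the method on $G$. As before, we may assume that the linearized controller
stabilizes $G$. The argument of part (a) shows that its transfer function $T$
from an output disturbance to $u$ has $T(1/2)=0$ and $T'(1/2)=4\theta$.

Apply Cauchy's estimate to $(\lambda^2-q^2)^2T$ on the disc of radius $1/4$
about $1/2$, and then the maximum principle. This gives $q_0$ with
$|q_0|=\lambda$ and
\[
|\lambda^2-q_0^2|^2\,|T(q_0)|\ge\theta/11 .
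\]
Set $\mu:=\bar q_0$. The linearized plant adds $\Delta u$ to the output, where
\[
\Delta(q_0)=\frac{q_0^2}{2}\left[\frac{\kappa}{(1-\lambda^2)^2}
+\frac{\bar\kappa}{(1-q_0^2)^2}\right].
\]
This is a real-linear function of $\kappa$. Its smallest singular value is the
difference of the moduli of its two coefficients, namely
\[
\frac{|\lambda^2-q_0^2|^2}{2(1-\lambda^2)^2|1-q_0^2|^2}
\ge\frac{\theta^2}{32}|\lambda^2-q_0^2|^2 .
\]
So $\Delta(q_0)T(q_0)=1$ has a solution with $|\kappa|\le352/\theta^3$, which is
at most $\epsilon$ if $c_1$ is large. For this $\kappa$, the number $1/q_0$ is
an unstable closed-loop eigenvalue.

Finally, let $\sigma=1$ at the finitely many nonzero values of $\zeta$ generated
by the experiments. Then $\psi$ stays zero during the experiments, and the plant
produces the same data as $G$. \qed

\section{Proof of Theorem~\ref{thm:open}}\label{app:open}

\noindent\textbf{Linear Models.}
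For $|s|\le3$, consider the state $z=(x,\zeta^1,\dots,\zeta^N)$ with
\[
x^+=2x+u^1,\quad(\zeta^1)^+=s\zeta^N+u^2,\quad(\zeta^{l+1})^+=\zeta^l,
\]
and the output $y=(x,\zeta^N)$. The feedback $u=-(2y^1,sy^2)$ makes the
closed-loop matrix a nilpotent shift. For $N\le\tau$, we have
$\rho^{-2N}\le10$, so the gain is $O(N)$. If $c_4$ is large, we can thus choose
$N\ge\max\{3,2\gamma/c_4\}$ with gain at most $\gamma$. Then
$\epsilon^2\ge64n2^{-N}$.

\noindent\textbf{Exciting the Fast Mode.}
Add the residual $\frac\epsilon2\varsigma(x,u)|u|$ to $x^+$, where
$|\varsigma|\le1$ is chosen as follows. Delete the leading zero inputs from each
experiment. To each distinct input string $(u_0,\dots,u_k)$ with $u_k\ne0$,
assign an independent value of $\varsigma$, uniform on $[-1,1]$.

Two distinct strings with the same last entry give values of $x_k$ that are
different affine functions of these variables. Hence the corresponding points
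$(x_k,u_k)$ are almost surely distinct. The assigned values can then be
interpolated by a smooth function $\varsigma$ with $|\varsigma|\le1$ and compact
support in $\{u\ne0\}$.

Let $M_k:=\max_{i<k}2^{k-1-i}|u_i|$, with $M_0:=0$. If $M_k>0$, then $x_k$
contains an independent summand that is uniform on an interval of length
$\epsilon M_k$. So $|x_k|<\epsilon M_k/(4n)$ has probability at most $1/(2n)$.
Fix values such that $|x_k|\ge\epsilon M_k/(4n)$ at all $n$ samples. This choice
does not depend on $s$.

\noindent\textbf{Hiding the Slow Mode.}
At every sample,
\[
|\zeta^N_k|\le\sum_{l\ge1}3^{l-1}2^{1-lN}M_k\le2^{2-N}M_k
\le\frac\epsilon4|x_k| .
\]
Replace the second output by $(1-\sigma(z))\zeta^N$. Here $\sigma$ is smooth,
takes values in $[0,1]$, equals $1$ at the nonzero sampled states, and has
compact support in $\{|\zeta^N|<\epsilon|x|/2\}$.

The resulting plant lies in $\calP(\epsilon,0,\gamma,\tau)$ and agrees with its
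linear model near the origin. Its recorded outputs are $(x_k,0)$ for every $s$.
The method therefore returns one controller for all $|s|\le3$.

\noindent\textbf{No Common Controller.}
Suppose that the linearization of this controller stabilizes all the linear
models. For $s=0$, let $L$ be the closed-loop transfer function to $\zeta^N$
from a signal added to $(\zeta^1)^+$. Its expansion begins with $q^N$.

Stability gives $1-sL\ne0$ in the unit disc for all $|s|\le3$. So $3L$ omits the
rays $(-\infty,-1]$ and $[1,\infty)$. The map $t\mapsto2t/(1+t^2)$ takes the
disc conformally onto the complement of these rays. Hence $3L=2F/(1+F^2)$ for an
analytic $F$ with $|F|<1$, whose expansion begins with $\frac32q^N$. This
contradicts Cauchy's estimate. \qed

\end{document}
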